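# ADAPTIVE DWO ESTIMATION WITH A CHOSEN DESIGN: THE PRICE OF UNKNOWN SMOOTHNESS AND THE VALUE OF FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study adaptation to unknown smoothness when the user chooses the design points. The benchmark is an oracle which knows the function class and uses the best experiment for it. We give a sequential version of Lepski's method for finitely many nested classes, any metric loss and any class-specific procedures. It attains polynomial oracle rates with $n$ replaced by $n/\ln n$, even if every class needs a different experiment. For the derivative of a Hölder function at a point, under Gaussian noise of known variance, we determine up to constants the sample size needed to meet given risk bounds, in open loop and in closed loop. If the Hölder exponent ranges over a compact interval in $(1,\infty)$, the price in sample size is of order $\ln^2n$ for a design fixed in advance, $\ln n\,\ln\ln n$ for two stages, $\ln n\,\ln\ln\ln n$ for three, and so on, down to $\ln n$ for a sequential design. With known smoothness, feedback gains at most a constant in this problem.

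**Keywords:** Non-parametric regression, Adaptive algorithms, Experiment design, Sequential methods, Mean-square error

## 1. INTRODUCTION

Many identification tasks amount to estimating a quantity $Tf$ from observations

$$y_t=f(x_t)+e_t,\qquad t=1,\dots,n. \tag{1}$$

If $T$ is linear and the design points $x_t$ are given, Direct Weight Optimization (DWO) selects the linear estimator which minimizes a bound on the worst-case Mean-Square Error (MSE) over a function class; see also (Sacks and Ylvisaker, 1978) and (Donoho, 1994). The class involves a smoothness constant $L$ which is rarely known.

In (Juditsky *et al.*, 2004), $L$ is selected from the data by the method of (Lepski, 1990), for an arbitrary given design, at a logarithmic price. Such a price is in general unavoidable (Brown and Low, 1996). For linear functionals over convex classes in Gaussian noise it is described in (Cai and Low, 2005). A logarithmic increase of the sample also suffices for seminorm losses over finite unions of convex sets (Juditsky and Nemirovski, 2021). In all these works the observation scheme is given, and the oracle has to use it too.

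In identification, however, the user often chooses the input, and the best input depends on $L$. To find the linearization $f'(0)$ of a static non-linearity, one must choose an amplitude large enough to overcome the noise and small enough to avoid the curvature. Data collected for one value of $L$ may be almost useless for another. A common remedy in active problems is to divide the budget in advance among the candidate classes, as in (Grill *et al.*, 2015) and (Locatelli *et al.*, 2017). In our setting this multiplies Lepski's logarithm by a second one.

Our goal is to decide whether the second logarithm is necessary. For the linearization problem, every design fixed in advance pays it. A sequential design avoids it, for any nested classes with polynomial rates and any metric loss. For the linearization problem we also find the price for every number of stages. This contrasts with the principle that feedback is of little help in linear problems over one known symmetric convex class; see (Plaskota, 1996).

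Several of the ideas have earlier sources. Comparing estimates at different levels is Lepski's idea, and the use of medians goes back to (Nemirovski and Yudin, 1983). Repeating only suspicious measurements saves a logarithm in noisy search (Feige *et al.*, 1994) and underlies distilled sensing (Haupt *et al.*, 2011). Trade-offs between rounds and queries involving iterated logarithms are known in discrete problems (Goyal and Saks, 2010; Agarwal *et al.*, 2017). To our knowledge, the adaptive rates and sample-size characterizations below are new.

## 2. PROBLEM STATEMENT

In (1), the points $x_t$ belong to a set $\mathcal X$. The noise is i.i.d. with zero mean and known variance $\sigma^2>0$. It is Gaussian only where we say so. The target $Tf$ lies in a separable metric space with distance $d$.

A *procedure* takes at most $n$ observations and returns an estimate $\hat T$. It may be randomized. It has *$B$ stages* if the observations come in at most $B$ batches, the size and the points of each batch being chosen from the earlier batches. The case $B=1$ is *open loop*. The unrestricted case, written $B=\infty$, is *closed loop*.

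Consider non-empty classes $\mathcal F_0\subset\dots\subset\mathcal F_J$ and accuracies $r_j=2^jr_0>0$. A procedure is *$\kappa$-adaptive* if

$$\sup_{f\in\mathcal F_j}E_f\,d^2(\hat T,Tf)\le\kappa^2r_j^2,\qquad j=0,\dots,J. \tag{2}$$

Any family of accuracy requirements bounded away from $0$ and $\infty$ takes this form after rounding by a factor of at most 2.

For a sequence $\mathbf n=(n_0,\dots,n_J)$ introduce

$$N_\infty(\mathbf n)=\sum_jn_j+\max_j\,(j+1)n_j,\qquad N_1(\mathbf n)=\sum_j(j+1)n_j. \tag{3}$$

Put $\operatorname{lg}_0x=x$, $\operatorname{lg}_{k+1}x=\max\{1,\ln\operatorname{lg}_kx\}$ and $\operatorname{lg}_\infty x=1$. By induction,

$$\operatorname{lg}_k(x/2)\ge\tfrac12\operatorname{lg}_kx. \tag{4}$$

Our algorithms call class-specific procedures. One call on fresh observations is a *run at level $j$*. It is charged $n_j\ge1$ observations and returns $Z_j$. We use two assumptions.

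**(A)** $E_f\,d^2(Z_j,Tf)\le r_j^2$ for all $f\in\mathcal F_j$.

**(L)** The target is real and each run has one stage. With $\theta_j=E_fZ_j$, we have $|\theta_j-Tf|\le r_j$ for $f\in\mathcal F_j$, and

$$E_fe^{\lambda(Z_j-\theta_j)}\le e^{\lambda^2r_j^2/2}\quad\text{for all } f\in\mathcal F_J,\ \lambda\in R.$$

Assumption (L) describes DWO estimators in Gaussian noise. It implies (A) with $\sqrt2\,r_j$ in place of $r_j$. Below, $c$ and $C$ denote positive constants which are absolute unless stated otherwise.

## 3. ADAPTIVE PROCEDURES

For each of $s$ given points, take the smallest closed ball centred at it which contains more than $s/2$ of the points. The *median* is the point with the smallest such ball, ties being broken by index.

**Algorithm 1** (closed loop).

1. Make five runs at every level. Let $M_j$ always denote the median of the outputs obtained so far at level $j$.
2. Let the *pointer* $i$ be the largest $j\ge1$ with $d(M_j,M_{j-1})>36r_j$, or $0$ if there is none. If $i$ is smaller than all earlier pointer values, store $M_i$ as $\hat T$.
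3. If $i=0$, or fewer than $n_i+n_{i-1}$ observations remain, return $\hat T$. Otherwise make one more run at each of the levels $i$ and $i-1$, and go to Step 2.

The second algorithm uses at most $B$ stages and assumes (L) and $J\ge1$. A *trial at level $j\ge1$* consists of two fresh runs and returns $(Z_j-Z_{j-1})/r_j$.

Let $k$ be the largest integer in $[1,B-1]$ with $\operatorname{lg}_{k-1}J>3$, or $k=0$ if there is none. Put

$$q_b=\operatorname{lg}_{k+1-b}J\quad(1\le b\le k+1),\qquad K_1=J,\qquad K_b=\lceil J/q_b^2\rceil\quad(2\le b\le k).$$

**Algorithm 2** (at most $B$ stages).

1. During the first stage make one reserve run $Z_j^*$ at every level. Initially the levels $1,\dots,J$ are all *alive*.
2. At stage $b=1,\dots,k$, test the $K_b$ highest alive levels, or all of them if there are fewer. A test averages $\lceil q_b\rceil$ trials. It eliminates the level if the average has modulus at most $6$.
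3. At stage $k+1$, average $s_j$ new trials at each level $j\ge1$. If $k=0$, take $s_j=j$. If $k\ge1$, take $s_j=\lceil J/i^2\rceil$ for the $i$th highest alive level, and $s_j=1$ for eliminated levels.
4. Call $j$ *confirmed* if its average in Step 3 exceeds $t_j=3/2+3\sqrt{j/s_j}$ in modulus. Let $\hat\jmath$ be the highest confirmed level, or $0$ if there is none. Return $Z^*_{\hat\jmath}$.

## 4. MAIN RESULTS

**Theorem 1.** *Under (A), Algorithm 1 is $C$-adaptive whenever $n\ge60N_\infty(\mathbf n)$.*

The runs may be non-linear and may themselves use feedback. The sum in $N_\infty$ is the cost of trying each experiment once. The maximum is Lepski's price, paid for one experiment only.

**Corollary 2.** *Let the classes $\mathcal G_\gamma$, $0<\gamma_1\le\gamma\le\gamma_2$, decrease with $\gamma$. Suppose that, for all $\gamma$ and $\nu\in\{1,2,\dots\}$, some procedure with $\nu$ observations has MSE at most $A\nu^{-\gamma}$ on $\mathcal G_\gamma$. Then, for all large $n$, one closed-loop procedure satisfies*

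$$\sup_{f\in\mathcal G_\gamma}E_f\,d^2(\hat T,Tf)\le C(\gamma_2)\,A\left(\frac{\ln n}{n}\right)^{\gamma}\quad\text{for all }\gamma\in[\gamma_1,\gamma_2].$$

**Theorem 3.** *Under (L), Algorithm 2 is $C$-adaptive. It uses at most $C\,J\operatorname{lg}_{B-1}J\cdot\max_jn_j$ observations. For $B=1$ it uses at most $CN_1(\mathbf n)$ observations.*

The next result concerns DWO with an optimized design.

**Theorem 4.** *Let the noise be Gaussian, $\mathcal X$ a compact metric space and $T$ a real linear functional. Let the $\mathcal F_j$ be convex and symmetric, and let their members be continuous and bounded by $H$ on $\mathcal X$. Put*

$$\epsilon_j=\inf\Big\{\sup_{\mathcal X}|f|:\ f\in\mathcal F_j,\ Tf\ge r_j\Big\},\qquad\nu_j=\sigma^2/\epsilon_j^2,$$

*and assume $\epsilon_j\in(0,\infty]$. Every $\frac18$-adaptive procedure has $n\ge2\max_j(j+1)\nu_j$. A $C$-adaptive procedure exists whenever*

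$$n\ge C(1+H^2/\sigma^2)\big(N_\infty(\boldsymbol\nu)+J+1\big).$$

The case $J=0$ identifies $\nu_j$ as the oracle's sample size. Suppose $H=O(\sigma)$ and all oracles have the same budget $\nu\ge1$. Then both bounds are of order $(J+1)\nu$, so the unknown design costs nothing beyond Lepski's logarithm. For unequal budgets,

$$N_\infty(\boldsymbol\nu)\le(2+\ln(J+1))\max_j(j+1)\nu_j.$$

We now turn to the linearization problem, where the bounds match for unequal budgets too. For the rest of this section the noise is Gaussian, $\mathcal X=[-1/2,1/2]$ and $Tf=f'(0)$. Fix $\bar\beta>1$; constants may now depend on $\bar\beta$. For $1<\beta\le\bar\beta$, $L>0$ and $l=\lceil\beta\rceil-1$, let $\mathcal H(\beta,L)$ consist of the functions with

$$|f^{(l)}(u)-f^{(l)}(v)|\le L|u-v|^{\beta-l}.$$

The class of (Juditsky *et al.*, 2004) is $\mathcal H(2,L)$.

Take non-empty sets $\mathcal B_0\subset\dots\subset\mathcal B_J$ of pairs $(\beta,L)$, and let $\mathcal F_j$ be the union of $\mathcal H(\beta,L)$ over $\mathcal B_j$. The oracle's amplitude and sample size are

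$$h_j=\min\Big\{\frac12,\ \inf_{\mathcal B_j}(r_j/L)^{1/(\beta-1)}\Big\},\qquad\nu_j=\frac{\sigma^2}{r_j^2h_j^2}. \tag{5}$$

**Theorem 5.** *Assume all $h_j>0$.*

*(a) Every $c$-adaptive procedure has $n\ge cN_\infty(\boldsymbol\nu)$. A $C$-adaptive procedure exists if $n\ge C(N_\infty(\boldsymbol\nu)+J+1)$.*

*(b) Every $c$-adaptive open-loop procedure has $n\ge cN_1(\boldsymbol\nu)$. A $C$-adaptive open-loop procedure exists if $n\ge C(N_1(\boldsymbol\nu)+(J+1)^2)$.*

The terms in $J$ come from rounding, and can be dropped if all $\nu_j\ge1$. Every positive sequence with $\nu_{j+1}\ge\nu_j/16$ occurs: take $\mathcal F_j=\mathcal H(2,r_j^2\sqrt{\nu_j}/\sigma)$ with $r_0$ large. Hence neither term of $N_\infty$ can be removed from Theorem 1.

To count stages, introduce the oracle's accuracy with $\nu$ observations, which has the rate familiar from (Polyak and Tsybakov, 1990):

$$\rho_\nu(\beta,L)=L^{1/\beta}(\sigma^2/\nu)^{(\beta-1)/(2\beta)}.$$

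A procedure *attains $\rho$ on $\mathcal B$* if its MSE is at most $\rho^2(\beta,L)$ on $\mathcal H(\beta,L)$ for every $(\beta,L)\in\mathcal B$.

**Theorem 6.** *Let $\mathcal B\subset(1,\bar\beta]\times(0,\infty)$ be compact and connected, and let $\nu\ge1$. Assume $\rho_\nu\ge2\sigma/\sqrt\nu$ on $\mathcal B$ and*

$$J=\Big\lceil\log_2\frac{\max_{\mathcal B}\rho_\nu}{\min_{\mathcal B}\rho_\nu}\Big\rceil\ge1.$$

*Let $1\le B\le\infty$. If $n\ge C\nu J\operatorname{lg}_{B-1}J$, some $B$-stage procedure attains $C\rho_\nu$ on $\mathcal B$. If a $B$-stage procedure attains $c\rho_\nu$ on $\mathcal B$, then $n\ge c\nu J\operatorname{lg}_{B-1}J$. The constants do not depend on $B$.*

**Corollary 7.** *Fix $\sigma$ and $B$. Let $\mathcal B=[\beta_1,\beta_2]\times\{L\}$ with fixed $L$ and $1<\beta_1<\beta_2$, or let $\mathcal B=\{\beta\}\times[1,n]$ with fixed $\beta>1$. Let $1\le\Lambda_n\le\sqrt n$. Then $B$-stage procedures with $n$ observations can attain $O(\rho_{n/\Lambda_n})$ uniformly on $\mathcal B$ if and only if*

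$$\liminf_{n\to\infty}\frac{\Lambda_n}{\ln n\cdot\operatorname{lg}_Bn}>0. \tag{6}$$

Thus, for unknown $\beta$, the adaptive MSE rates are:

| Design | Rate |
|---|---|
| open loop | $(\ln^2n/n)^{(\beta-1)/\beta}$ |
| two stages | $(\ln n\,\ln\ln n/n)^{(\beta-1)/\beta}$ |
| $B$ stages | $(\ln n\,\operatorname{lg}_Bn/n)^{(\beta-1)/\beta}$ |
| closed loop | $(\ln n/n)^{(\beta-1)/\beta}$ |

## 5. CONCLUSION

When the design depends on the unknown class, adaptation has two costs. Many experiments must be tried, and a decision for a rough class must be made with high confidence. In the linearization problem these costs multiply in open loop. In closed loop they need only be added, for any nested classes and any metric loss. In the linearization problem a single redesign already recovers all but a factor $\ln\ln n$ of this gain.

The results hold up to constants, which we have not optimized, and the noise level and the largest class are assumed known. For general convex classes with unequal oracle budgets, Theorem 4 leaves a gap of order $\ln(J+2)$ between its bounds. We have closed that gap only for the linearization problem.

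## REFERENCES

Agarwal, A., S. Agarwal, S. Assadi and S. Khanna (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In: *Conference on Learning Theory*.

Brown, L.D. and M.G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

Cai, T.T. and M.G. Low (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33**, 2311–2343.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23**, 255–262.

Feige, U., P. Raghavan, D. Peleg and E. Upfal (1994). Computing with noisy information. *SIAM J. Comput.* **23**, 1001–1018.

Goyal, N. and M. Saks (2010). Rounds vs. queries tradeoff in noisy computation. *Theory of Computing* **6**, 113–134.

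Grill, J.-B., M. Valko and R. Munos (2015). Black-box optimization of noisy functions with unknown smoothness. In: *Advances in Neural Information Processing Systems*.

Haupt, J., R.M. Castro and R. Nowak (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* **57**, 6222–6235.

Juditsky, A., A. Nazin, J. Roll and L. Ljung (2004). Adaptive DWO estimator of a regression function. In: *NOLCOS 2004*. Stuttgart. Report LiTH-ISY-R-2794.

Juditsky, A. and A. Nemirovski (2021). Aggregating estimates by convex optimization. arXiv:2107.07836.

Lepski, O.V. (1990). A problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Locatelli, A., A. Carpentier and S. Kpotufe (2017). Adaptivity to noise parameters in nonparametric active learning. In: *Conference on Learning Theory*.

Nemirovski, A.S. and D.B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

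Plaskota, L. (1996). *Noisy Information and Computational Complexity*. Cambridge University Press.

Polyak, B.T. and A.B. Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* **26**, 126–133.

Sacks, J. and D. Ylvisaker (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6**, 1122–1137.

## APPENDIX A

**Proof of Theorem 1.** Fix $f\in\mathcal F_m$ and put $N=N_\infty(\mathbf n)$. Since runs use fresh observations, we may generate in advance an independent infinite sequence of outputs at each level. Let $M_j(s)$ be the median of the first $s$ outputs at level $j$.

1) Suppose more than half of some points lie within $u$ of $Tf$. Then the ball of their median has radius at most $2u$ and contains one of those points. So the median is within $3u$ of $Tf$. By (A), Chebyshev's inequality and a union bound over subsets,

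$$P\{d(M_j(s),Tf)>3xr_j\}\le(2/x)^s,\qquad j\ge m,\ x\ge2. \tag{7}$$

Hence $Y_j=\sup_{s\ge5}d(M_j(s),Tf)/r_j$ satisfies $P\{Y_j>3x\}\le2(2/x)^5$ for $x\ge4$. Thus $EY_j^4\le C$ for $j\ge m$.

For $j\ge m$, let $\tau_j$ be the largest $s$ with $d(M_j(s),Tf)>24r_j$, or $0$ if there is none. These variables are independent. By (7) with $x=8$, we have $P\{\tau_j\ge s\}\le2^{-s}$ for $s\ge1$. Therefore

$$Ee^{\tau_j/2}\le\sum_{s\ge0}(\sqrt e/2)^s<e^2,$$

and Jensen's inequality gives

$$Ee^{\lambda\tau_j}\le e^{4\lambda},\qquad0\le\lambda\le1/2. \tag{8}$$

2) Let $\hat\jmath$ be the smallest value taken by the pointer. Let $V_i$ count the passes through Step 2 with pointer $i$, the last pass included.

If the pointer equals $i>m$, then $d(M_i,M_{i-1})>24r_i+24r_{i-1}$. So either level $i$ has had at most $\tau_i$ runs, or level $i-1$ has had at most $\tau_{i-1}$ runs. Both counts increase between two such passes. Hence $V_i\le\tau_i+\tau_{i-1}$.

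Let $j>m$. If $\hat\jmath\ge j$, the algorithm stopped for lack of observations, and so

$$\sum_{i\ge j}(n_i+n_{i-1})(\tau_i+\tau_{i-1})>n-5N\ge55N.$$

Write the left side as $\sum_{i\ge j-1}a_i\tau_i$. Since $n_i\le N/j$ for $i\ge j-1$, we have $a_i\le4N/j$. Also $\sum a_i\le4N$. The exponential Markov inequality with parameter $j/(8N)$, together with (8), yields

$$P\{\hat\jmath\ge j\}\le e^{-55j/8+16j/8}\le64^{-j},\qquad j>m. \tag{9}$$

3) Put $g=\max\{\hat\jmath,m\}$. When the returned value was stored, $d(M_i,M_{i-1})\le36r_i$ held for all $i>\hat\jmath$. Summing up to $g$ gives $d(\hat T,Tf)\le(72+Y_g)r_g$. By Cauchy–Schwarz and (9),

$$E\,d^2(\hat T,Tf)\le Cr_m^2+C\sum_{j>m}r_j^2\,8^{-j}\le Cr_m^2.\qquad\square$$

**Proof of Corollary 2.** Take $\nu=\lfloor an/\ln n\rfloor$, $r_0^2=A\nu^{-\gamma_2}$ and

$$\gamma^{(j)}=\max\{\gamma_1,\ \gamma_2-j\ln4/\ln\nu\}.$$

Let $J$ be the first index with $\gamma^{(J)}=\gamma_1$, so that $J\le1+\gamma_2\ln n$. Assumption (A) holds with $\mathcal F_j=\mathcal G_{\gamma^{(j)}}$ and $n_j=\nu$. For small $a=a(\gamma_2)$ we have $60N_\infty=120(J+1)\nu\le n$.

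Given $\gamma$, take the first $j$ with $\gamma^{(j)}\le\gamma$. Then $\mathcal G_\gamma\subset\mathcal F_j$ and $r_j^2\le4A\nu^{-\gamma}$. Apply Theorem 1. $\square$

## APPENDIX B

**Proof of Theorem 3.**

1) We first count observations. A trial at level $j$ costs $n_j+n_{j-1}$, and the reserve runs cost $\sum n_j$. For $B=1$ the total is therefore at most $CN_1(\mathbf n)$.

In all cases $q_1\le3\operatorname{lg}_{B-1}J$, by the choice of $k$. If $k=0$, there are at most $J^2=Jq_1$ trials. If $k\ge1$, then

$$q_1>1,\qquad q_2>3,\qquad q_{b+1}=e^{q_b}\ge2q_b,\qquad q_k=\ln J.$$

In particular $\sum_b1/q_b\le2$. Stage 1 takes at most $2Jq_1$ trials. Stage $b\in[2,k]$ takes at most $4J/q_b$, because $q_b^2\le J$. The last stage takes at most $3J$. This proves the bound on the sample size.

2) Fix $f\in\mathcal F_m$ and put $\delta_j=(\theta_j-\theta_{j-1})/r_j$. Then $|\delta_j|\le3/2$ for $j>m$. An average $D$ of $s$ trials at level $j$ satisfies

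$$P\{|D-\delta_j|>u\}\le2e^{-2su^2/5},\qquad\delta_j^2\,P\{|D|\le|\delta_j|/2\}\le5/s. \tag{10}$$

The second bound is Chebyshev's inequality.

Condition on the stages before the last. By (10), a level $j>m$ is confirmed with probability at most $2e^{-18j/5}\le8^{-j}$. Thus $g=\max\{\hat\jmath,m\}$ satisfies $Er_g^2\le2r_m^2$. Moreover,

$$|\theta_{\hat\jmath}-Tf|\le r_g+\sum_{j=1}^mr_j|\delta_j|\,1\{\hat\jmath<j\}.$$

The reserve runs are independent of $\hat\jmath$. Minkowski's inequality gives

$$\big(E(\hat T-Tf)^2\big)^{1/2}\le3r_m+\sum_{j=1}^mr_j\big(\delta_j^2P\{\hat\jmath<j\}\big)^{1/2}. \tag{11}$$

If $\hat\jmath<j$, then $j$ is not confirmed. When $|\delta_j|\ge2t_j$, apply the second bound in (10). Otherwise $\delta_j^2<18+72j/s_j$. Hence

$$\delta_j^2P\{\hat\jmath<j\}\le23+72\,E\min\{\delta_j^2,\ j/s_j\}.$$

Since $\sum_{j\le m}r_j(m-j+1)\le4r_m$, it remains by (11) to prove

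$$E\min\{\delta_j^2,\ j/s_j\}\le C(m-j+1)^2,\qquad1\le j\le m. \tag{12}$$

This is clear if $k=0$ or $|\delta_j|<12$. Assume neither holds.

3) Generate in advance the tests of Step 2 for all levels and stages. Let $F_b$ be the number of levels above $m$ which would survive their test at stage $b$. By (10), each does so independently with probability at most $2e^{-8q_b}\le q_{b+1}^{-4}$. For $b<k$,

$$P\{F_b\ge K_{b+1}\}\le\Big(\frac{eJq_{b+1}^{-4}}{K_{b+1}}\Big)^{K_{b+1}}\le e^{-K_{b+1}}\le e^{-J/\ln^2J}.$$

Also $P\{F_k>0\}\le J^{-3}$. Let $G$ be the event that $F_b<K_{b+1}$ for all $b<k$ and $F_k=0$. As $k\le J$, we get $P(G^c)\le C/J$.

Alive levels above $m$ are the highest alive levels. By induction on $b$, on $G$ they are all tested at each stage, and none survives stage $k$. So, on $G$, an alive level $j\le m$ has rank at most $m-j+1$, which gives $j/s_j\le(m-j+1)^2$.

By (10), level $j$ is eliminated with probability at most $\sum_b5/(q_b\delta_j^2)\le10/\delta_j^2$. The left side of (12) is therefore at most

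$$(m-j+1)^2+JP(G^c)+10.$$

This proves (12). $\square$

## APPENDIX C

From now on the noise is Gaussian. Let $P_*$ be the law of the experiment when $f=0$. For a function $g$ put $I(g)=\sigma^{-2}\sum_tg^2(x_t)$. The design rule cancels in the likelihood ratio, so

$$\frac{dP_g}{dP_*}=\exp\Big(\sigma^{-2}\sum_tg(x_t)y_t-\tfrac12I(g)\Big). \tag{13}$$

Consequently $KL(P_g\|P_*)=\frac12E_gI(g)$ and $KL(P_*\|P_g)=\frac12E_*I(g)$. The following lemma is the usual two-point argument, applied in both directions.

**Lemma 8.** *Let $T$ be real and linear, $0\in\mathcal F_0$, $g\in\mathcal F_j$ and $Tg\ge8\kappa r_j$. For a $\kappa$-adaptive procedure, the event $A_j=\{\hat T\ge4\kappa r_j\}$ satisfies*

$$P_*(A_j)\le4^{-j-2},\qquad P_g(A_j)\ge15/16. \tag{14}$$

*Moreover, $E_gI(g)\ge2(j+1)$ and $E_*I(g)\ge2$.*

*Proof.* Chebyshev's inequality and (2) give (14). Now use

$$KL(P\|Q)\ge P(A)\ln\frac1{Q(A)}-\ln2,$$

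first with $(P_g,P_*,A_j)$ and then with $(P_*,P_g,A_j^c)$. $\square$

**Proof of Theorem 4.** The lower bound follows from Lemma 8 with $\kappa=1/8$, since $I(g)\le n\sup_{\mathcal X}g^2/\sigma^2$.

The runs are built by a duality argument as in (Elfving, 1952) and (Donoho, 1994). If $\epsilon_j=\infty$, take $Z_j=0$ and $n_j=1$. Otherwise consider two convex subsets of $C(\mathcal X)\times R$:

$$\{(f|_{\mathcal X},Tf):f\in\mathcal F_j\},\qquad\{(v,t):\|v\|_\infty<\epsilon_j,\ t>r_j\}.$$

They are disjoint, and the second is open. So some non-zero functional $at-\int v\,dw$, with $w$ a signed measure, is at most $b$ on the first and at least $b$ on the second.

The first set contains $0$, so $b\ge0$. The second gives $a\ge0$ and $ar_j-\epsilon_j\|w\|\ge b$, where $\|w\|$ is the total variation. Hence $a>0$, and we normalize to $a=1$. By symmetry,

$$\|w\|\le r_j/\epsilon_j,\qquad\Big|Tf-\int f\,dw\Big|\le r_j\quad\text{for }f\in\mathcal F_j.$$

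Draw $n_j=\lceil(\sigma^2+H^2)/\epsilon_j^2\rceil$ points independently from $|w|/\|w\|$. Let $Z_j$ be the average of $\|w\|\frac{dw}{d|w|}(x_t)\,y_t$, with $Z_j=0$ if $w=0$. Its mean is $\int f\,dw$. By Hoeffding's lemma it is sub-Gaussian with variance parameter $\|w\|^2(\sigma^2+H^2)/n_j\le r_j^2$. So (L) holds, and Theorem 1 applies. $\square$

**Proof of Theorem 5.**

1) Put $p=\lceil\bar\beta\rceil$. Fix distinct $z_1,\dots,z_p\in[0,1]$ and weights $a_i$ such that $\sum a_iQ(z_i)=Q'(0)$ for all polynomials $Q$ of degree less than $p$. A run at level $j$ takes $\lceil\nu_j\rceil$ observations at each point $h_jz_i$. It returns $h_j^{-1}\sum a_i\bar y_i$, where $\bar y_i$ are the averages.

By Taylor's formula and (5), its bias on $\mathcal F_j$ is at most $r_j\sum|a_i|$. Its standard deviation has the same bound. Thus (L) holds with $Cr_j$ in place of $r_j$ and with $n_j=p\lceil\nu_j\rceil$. Theorems 1 and 3 give the upper bounds. For $J=0$, one run suffices.

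2) Fix a smooth $\psi$ supported in $[-1,1]$, with $|\psi(x)|\le|x|$ everywhere and $\psi(x)=x$ on $[-1/2,1/2]$. Choose $c_0\le1/2$ so that $c_0\psi$ has Hölder constant at most 1 on $R$ for every $\beta\in(1,\bar\beta]$. Put

$$g_j(x)=2c_0r_jh_j\,\psi\Big(\frac{x}{2h_j}\Big),\qquad I_j=I(g_j).$$

If $h_j=1/2$, then $g_j$ is linear on $\mathcal X$. Otherwise some pair in $\mathcal B_j$ satisfies $r_j(2h_j)^{1-\beta}\le L$. In both cases $g_j\in\mathcal F_j$. Since $g_j'(0)=c_0r_j$, Lemma 8 applies with $\kappa=c_0/8$. Further,

$$\nu_j\,g_j^2(x)/\sigma^2\le\Big(\frac{x}{2h_j}\Big)^21\{|x|\le2h_j\}.$$

In particular $\nu_jI_j\le n$.

Group the levels according to the value of $\lfloor\log_2h_j\rfloor$. Let $S$ contain at most one level from each group. Summing a geometric series gives, for every realized design,

$$\sum_{j\in S}\nu_jI_j\le3n. \tag{15}$$

3) Let $S$ consist of the lowest level of each group. If $j\in S$ and $j+i$ is in its group, then $\nu_{j+i}\le4^{1-i}\nu_j$. Hence

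$$\sum_j\nu_j\le C\sum_{j\in S}\nu_j,\qquad N_1(\boldsymbol\nu)\le C\sum_{j\in S}(j+1)\nu_j.$$

Lemma 8 and $\nu_jI_j\le n$ give $n\ge2(j+1)\nu_j$ for all $j$. Taking $E_*$ in (15) gives $3n\ge2\sum_{j\in S}\nu_j$. This proves (a).

In open loop the law of the design does not depend on $f$. So $E_*I_j=E_{g_j}I_j\ge2(j+1)$, and (15) proves (b). $\square$

## APPENDIX D

**Proof of Theorem 6.**

1) Put $r_0=\min_{\mathcal B}\rho_\nu$ and $\mathcal B_j=\{(\beta,L)\in\mathcal B:\rho_\nu\le r_j\}$. A direct calculation gives

$$(\rho_\nu/L)^{1/(\beta-1)}=\frac{\sigma}{\rho_\nu\sqrt\nu}\le\frac12.$$

So $h_j\ge\sigma/(r_j\sqrt\nu)$ and $\nu_j\le\nu$ in (5). Theorem 3, with the runs from the proof of Theorem 5, gives the upper bound.

For $j<J$, connectedness implies that $\rho_\nu$ takes the value $r_j$. Then $h_j=\sigma/(r_j\sqrt\nu)$ and $\nu_j=\nu$.

Let a $B$-stage procedure attain $(c_0/8)\rho_\nu$. It is then $(c_0/8)$-adaptive. We may assume $B<\infty$, since a closed-loop procedure has at most $n$ stages. Apply (15) to $S=\{\lfloor J/2\rfloor,\dots,J-1\}$:

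$$\frac1{|S|}\sum_{j\in S}I_j\le q:=\frac{6n}{\nu J}. \tag{16}$$

By Lemma 8, $q\ge2$. We shall show that $q\ge\frac1{64}\operatorname{lg}_{B-1}J$.

2) Write $P_j=P_{g_j}$. Let $\mathcal A_b$ be generated by the randomization and the first $b$ batches. Let $I_j^b$ be the part of $I_j$ collected in these batches. Note that $I_j^{b+1}$ is $\mathcal A_b$-measurable.

Let $\ell$ be the likelihood ratio (13) for $g_j$ on $\mathcal A_b$. Then $\ell^2\exp(-I_j^b)$ is the ratio for $2g_j$, and so has $P_*$-mean 1. By Cauchy–Schwarz,

$$P_j\big(A\cap\{I_j^b\le u\}\big)\le e^{u/2}P_*(A)^{1/2},\qquad A\in\mathcal A_b. \tag{17}$$

Put $u_1=8q$ and $u_{b+1}=e^{3u_b}$, so that $u_b\ge16b$. The law of the first batch of design points does not depend on $f$. By (16) and Markov's inequality,

$$\frac1{|S|}\sum_{j\in S}P_j\{I_j^1>u_1\}\le\frac18.$$

For $1\le b<B$, apply (17) with $A=\{I_j^{b+1}>u_{b+1}\}$, then Jensen's and Markov's inequalities and (16):

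$$\frac1{|S|}\sum_{j\in S}P_j\{I_j^b\le u_b,\ I_j^{b+1}>u_{b+1}\}\le e^{u_b/2}\Big(\frac q{u_{b+1}}\Big)^{1/2}=\sqrt q\,e^{-u_b}\le e^{-8b}.$$

These bounds sum to less than $1/4$. Hence some $j\in S$ satisfies $P_j\{I_j^B\le u_B\}\ge3/4$.

3) For this $j$, (14) and (17) give

$$\frac12\le P_j\big(A_j\cap\{I_j^B\le u_B\}\big)\le e^{u_B/2}\,2^{-j-2}.$$

Thus $u_B\ge j+1\ge J/2$. Since $4u_{b+1}\le e^{4u_b}$, taking logarithms $B-1$ times and using (4) yields

$$32q=4u_1\ge\operatorname{lg}_{B-1}(4u_B)\ge\tfrac12\operatorname{lg}_{B-1}J.$$

So $n\ge\nu J\operatorname{lg}_{B-1}J/384$. $\square$

**Proof of Corollary 7.** Fix $a\in(0,1)$ and put $\nu=an/\Lambda_n$. For large $n$ the assumptions of Theorem 6 hold. The ratio $J/\ln n$ then lies between two positive constants which do not depend on $a$. By (4), $J\operatorname{lg}_{B-1}J$ is of order $\ln n\cdot\operatorname{lg}_Bn$. Moreover,

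$$\rho_\nu/\rho_{n/\Lambda_n}=a^{-(\beta-1)/(2\beta)}.$$

This ratio is at most $a^{-1/2}$, and it tends to infinity uniformly on $\mathcal B$ as $a\to0$.

If (6) holds, choose $a$ so small that the upper bound of Theorem 6 applies. Conversely, if $K\rho_{n/\Lambda_n}$ is attained for a constant $K$, choose $a$ so small that $K\rho_{n/\Lambda_n}\le c\rho_\nu$. The lower bound of Theorem 6 then gives (6). $\square$
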